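\documentclass[11pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,dsfont,geometry,algorithm,algpseudocode,hyperref}

\newcommand{\innp}[1]{\left\langle #1 \right\rangle}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\ones}{\mathds{1}}
\newcommand{\zeros}{\mathbf{0}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vyb}{\overline{\mathbf{y}}}
\newcommand{\opt}{\mathrm{OPT}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Solving Packing and Covering LPs in $\tilde{O}(\frac{1}{\epsilon^2})$ Distributed Iterations\\ by Repeated Rescaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diakonikolas and Orecchia showed that one distributed algorithm can approximately solve both a packing linear program and its covering dual in $O(\log^2(mn\|\mA\|_\infty/\epsilon)/\epsilon^2)$ iterations. We give a one-page proof of this result. Our algorithm repeatedly divides each variable by a weighted $p$-norm of the loads of the constraints that contain it. It has no step size and no gradient truncation, and every iterate after the starting point is exactly feasible for the packing problem. The analysis consists of Jensen's inequality, H\"older's inequality, and a telescoping product. It also gives the sharper bound of $\lceil \log(2R)\log(2C)/\epsilon^2\rceil+1$ iterations, where $R$ and $C$ are the largest row and column sums of the scaled constraint matrix.
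\end{abstract}

\section{Introduction}

A non-negative matrix $\mA\in\mathbb{R}^{m\times n}$ defines a packing linear program (LP) and a dual covering LP:
\begin{gather}
\max\left\{\innp{\ones,\vx}:\ \mA\vx\le\ones,\ \vx\ge\zeros\right\},\tag{P}\label{eq:P}\\
\min\left\{\innp{\ones,\vy}:\ \mA^T\vy\ge\ones,\ \vy\ge\zeros\right\}.\tag{C}\label{eq:C}
\end{gather}
Positive costs and right-hand sides can be absorbed into $\mA$. Following \cite{DO17}, we also scale $\mA$ so that \emph{every non-zero entry is at least $1$}. A zero row can be deleted and a zero column makes \eqref{eq:P} unbounded, so we assume there are neither. We write $\opt$ for the common optimal value, $N$ for the number of non-zero entries, and $\|\mA\|_\infty$ for the largest entry, called the width.

We work in the distributed model of \cite{DO17}. Each variable $j$ and each constraint $i$ is a processor, and the two can communicate only if $A_{ij}>0$. An iteration sends one real number each way along every such link. It takes $O(N)$ work and $O(\log N)$ depth, counting arithmetic operations and powers at unit cost. All processors know the accuracy $\epsilon$, as well as $m$, $n$, and $\|\mA\|_\infty$, but they cannot compute global quantities such as $\innp{\ones,\vx}$.

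The main result of Diakonikolas and Orecchia \cite[Theorems 2.6 and 2.11]{DO17} is that $O(\log^2(mn\|\mA\|_\infty/\epsilon)/\epsilon^2)$ iterations of a single algorithm produce non-negative $\vx$ and $\vyb$ with
\begin{equation}\label{eq:DO}
\begin{aligned}
\mA\vx&\le(1+\epsilon)\ones, &\qquad \innp{\ones,\vx}&\ge(1-3\epsilon)\opt,\\
\mA^T\vyb&\ge(1-2\epsilon)\ones, &\qquad \innp{\ones,\vyb}&\le(1+4\epsilon)\opt.
\end{aligned}
\end{equation}
Their algorithm runs dual averaging on a smoothed objective with truncated gradients. Their proof builds upper and lower bounds on the smoothed optimum. It balances the second-order errors of the two bounds in an induction that also controls the step length.

We prove this result, with better constants and fewer iterations, using the update
\begin{equation}\label{eq:update}
x_j\ \leftarrow\ \frac{x_j}{\big(\sum_i A_{ij}(\mA\vx)_i^p\big)^{1/p}}.
\end{equation}
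One step of \eqref{eq:update}, taken from \emph{any} positive point, establishes the only two invariants we need. Hence there is no induction and no second-order error to control. The denominators telescope, which makes the average of the vectors $(\mA\vx)^p$ a nearly feasible covering solution. H\"older's inequality then compares the two objective values directly.

Section~\ref{sec:alg} contains the entire proof. The theorems of \cite{DO17} are phrased for that paper's own iteration, which differs from \eqref{eq:update}. For readers who want that literal statement, Appendix~\ref{app} derives it by the same method. Nothing in Section~\ref{sec:alg} depends on the appendix.

\subsection{Related Work}

Solvers for \eqref{eq:P} and \eqref{eq:C} are usually classified by their dependence on the width. General first-order methods such as \cite{PST95,Nes05} depend on it polynomially. The first width-independent parallel solver, due to Luby and Nisan \cite{LN93}, takes $\tilde O(1/\epsilon^4)$ iterations. It was followed by distributed solvers \cite{BBR97,KMW06,AK09} and by an extension to mixed packing and covering \cite{You01}. Allen-Zhu and Orecchia \cite{AO15} introduced gradient truncation and the coupling of gradient and mirror descent. They stated a bound of $\tilde O(1/\epsilon^3)$, and it is noted in \cite{DO17,DK26} that their method gives $\tilde O(1/\epsilon^2)$ after small changes. Mahoney et al.\ \cite{MRWZ16} obtained $\tilde O(1/\epsilon^2)$ in the parallel model. The closest work to ours is \cite{DO17}, from which we take the power penalty and the choice of covering vectors. Averaging the covering vectors appears already in \cite{AO15}.

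Some distributed bounds depend only on the largest row sum $R$ and column sum $C$ of $\mA$. Kuhn, Moscibroda, and Wattenhofer \cite{KMW06} use $O(\log R\log C/\epsilon^4)$ rounds. Li, Ouyang, and Wang \cite{LOW24} give a short proof of an $O(C\log R/\epsilon^2)$ bound, which is not width-independent. Both papers also limit message lengths, an issue we do not treat.

In the parallel model, Diakonikolas and Kornowski \cite{DK26} recently reached $\tilde O(1/\epsilon)$ iterations. They apply mirror-prox over simplices, with a specially constructed regularizer and an inner solver for the proximal steps. We do not match their rate. Our aim is a short proof of the distributed result.

The tools we use are known from other settings. Deriving a multiplicative update from a Jensen upper bound is standard in non-negative matrix factorization \cite{LS01}. In particular, \eqref{eq:update} has the same form and exponent as the majorization-minimization update for the $\beta$-divergence with $\beta=p+1$; see F\'evotte and Idier \cite{FI11}. Related updates are studied as multiplicative gradient methods \cite{CL26}. Telescoping a multiplicative fixed-point iteration to prove that an average is nearly feasible is the idea behind the John ellipsoid algorithm of Cohen, Cousins, Lee, and Yang \cite{CCLY19}. To our knowledge, what is new here is that these tools suffice to solve packing and covering LPs.

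\subsection{Notation and Preliminaries}

\paragraph{Notation.} Throughout, $0<\epsilon\le 1/4$ and logarithms are natural. Powers, quotients, and inequalities of vectors are taken entrywise. All our vectors $\vx$ and $\vy$ are non-negative, so we write the objective values as $\|\vx\|_1$ and $\|\vy\|_1$. Let $R$ and $C$ be any known upper bounds on the row sums and the column sums of $\mA$, respectively. One may always take $R=n\|\mA\|_\infty$ and $C=m\|\mA\|_\infty$.

\paragraph{Loads and Prices.} Fix $p>1$. Given $\vx>\zeros$, constraint $i$ has load $(\mA\vx)_i$ and posts the price $y_i=(\mA\vx)_i^p$. Variable $j$ sees the total price $g_j=(\mA^T\vy)_j$. These quantities are all positive, and
\begin{equation}\label{eq:identity}
\innp{\vg,\vx}=\innp{\vy,\mA\vx}=\sum_i(\mA\vx)_i^{p+1}.
\end{equation}
For comparison, $\vg-\ones$ is the gradient of the smoothed objective $\frac{1}{p+1}\sum_i(\mA\vx)_i^{p+1}-\|\vx\|_1$ of \cite{DO17}, whose parameter $\alpha$ is $1/p$. We will not need this objective in Section~\ref{sec:alg}.

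\section{Algorithm and Convergence Analysis}\label{sec:alg}

Algorithm~\ref{algo} repeats the update \eqref{eq:update} and averages the prices. It is distributed, since constraint $i$ computes $y_i$ from its own variables and variable $j$ computes $g_j$ from its own constraints. The choice of $p$ ensures that $p>1$ and $C^{1/p}\le e^\epsilon\le2$.

\begin{algorithm}[ht]
\caption{\textsc{Rescale}$(\mA,\epsilon)$}\label{algo}
\begin{algorithmic}[1]
\State $p=\log(2C)/\epsilon$,\quad $K=\lceil p\log(2R)/\epsilon\rceil$,\quad $\vx^{(0)}=\ones$
\For{$k=0,1,\dots,K$}
\State $\vy^{(k)}=(\mA\vx^{(k)})^p$,\quad $\vg^{(k)}=\mA^T\vy^{(k)}$,\quad $\vx^{(k+1)}=\vx^{(k)}/(\vg^{(k)})^{1/p}$
\EndFor
\State\Return $\vx^{(K)}$ and $\vyb=\frac1K\sum_{k=1}^K\vy^{(k)}$
\end{algorithmic}
\end{algorithm}

We first prove the two invariants. The first yields near-feasibility of $\vyb$, and the second bounds the duality gap.

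\subsection{One Step and the Packing Solution}

\begin{lemma}\label{lem:main}(Main Lemma.) For every $k\ge1$:
\begin{enumerate}
\item $\mA\vx^{(k)}\le\ones$, and hence $\vx^{(k)}\le\ones$.
\item $\innp{\vg^{(k)},\vx^{(k)}}\le\|\vx^{(k)}\|_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\vx,\vg$ for the vectors at step $k-1$ and $\vx',\vg'$ for those at step $k$. Let $\ell_i=(\mA\vx)_i$ and $r_j=x_j'/x_j=g_j^{-1/p}$.

If $A_{ij}\ne0$, then $g_j\ge A_{ij}\ell_i^p\ge\ell_i^p$, so $r_j\le1/\ell_i$. Thus $(\mA\vx')_i\le\sum_jA_{ij}x_j/\ell_i=1$. Every column has an entry that is at least $1$, so also $\vx'\le\ones$.

For the second part, the weights $A_{ij}x_j/\ell_i$ sum to $1$ over $j$. By \eqref{eq:identity} and Jensen's inequality,
\begin{equation}\label{eq:jensen}
\innp{\vg',\vx'}=\sum_i\ell_i^{p+1}\Big(\sum_j\frac{A_{ij}x_j}{\ell_i}\,r_j\Big)^{p+1}
\le\sum_i\ell_i^{p}\sum_jA_{ij}x_jr_j^{p+1}=\sum_jg_jx_jr_j^{p+1}.
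\end{equation}
Since $g_jr_j^p=1$, the last sum is $\|\vx'\|_1$.
\end{proof}

\subsection{Telescoping and the Covering Solution}

\begin{lemma}\label{lem:cover}(Covering constraints.) $\mA^T\vyb\ge e^{-\epsilon}\ones$.
\end{lemma}
\begin{proof}
Fix $j$. Since $g_j^{(0)}\le CR^p\le(2R)^p$, we have $x_j^{(1)}\ge1/(2R)$. By Lemma~\ref{lem:main}, $x_j^{(K+1)}\le1$. The update says that $g_j^{(k)}=(x_j^{(k)}/x_j^{(k+1)})^p$, so the AM--GM inequality gives
\[
(\mA^T\vyb)_j=\frac1K\sum_{k=1}^Kg_j^{(k)}\ \ge\ \Big(\prod_{k=1}^Kg_j^{(k)}\Big)^{1/K}=\bigg(\frac{x_j^{(1)}}{x_j^{(K+1)}}\bigg)^{p/K}\ge\ (2R)^{-p/K}\ \ge\ e^{-\epsilon}.\qedhere
\]
\end{proof}

\subsection{The Gap and Convergence}

\begin{lemma}\label{lem:gap}(Duality gap.) $\|\vyb\|_1\le e^\epsilon\|\vx^{(K)}\|_1$.
\end{lemma}
\begin{proof}
Fix $k\ge1$, drop the superscript $(k)$, and let $\ell_i=(\mA\vx)_i$. By H\"older's inequality, the bound $\sum_i\ell_i\le C\|\vx\|_1$, and \eqref{eq:identity},
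\begin{equation}\label{eq:holder}
\|\vy\|_1=\sum_i\ell_i^p\le\Big(\sum_i\ell_i\Big)^{1/p}\Big(\sum_i\ell_i^{p+1}\Big)^{1-1/p}\le\big(C\|\vx\|_1\big)^{1/p}\innp{\vg,\vx}^{1-1/p}.
\end{equation}
Part 2 of Lemma~\ref{lem:main} now gives $\|\vy\|_1\le e^\epsilon\|\vx\|_1$. Together with the tangent bound $g^{-1/p}\ge1+(1-g)/p$, it also gives
\[
\|\vx^{(k+1)}\|_1=\sum_jx_jg_j^{-1/p}\ \ge\ \|\vx\|_1+\frac{\|\vx\|_1-\innp{\vg,\vx}}{p}\ \ge\ \|\vx\|_1.
\]
Hence $\|\vy^{(k)}\|_1\le e^\epsilon\|\vx^{(k)}\|_1\le e^\epsilon\|\vx^{(K)}\|_1$ for $1\le k\le K$, and we average over $k$.
\end{proof}

\begin{theorem}\label{thm:main}
Algorithm~\ref{algo} runs for $\lceil\log(2R)\log(2C)/\epsilon^2\rceil+1$ distributed iterations, and its output satisfies
\[
\mA\vx^{(K)}\le\ones,\qquad\|\vx^{(K)}\|_1\ge e^{-2\epsilon}\opt,\qquad\mA^T\vyb\ge e^{-\epsilon}\ones,\qquad\|\vyb\|_1\le e^\epsilon\opt.
\]
In particular, \eqref{eq:DO} holds after $O\big(\log(2n\|\mA\|_\infty)\log(2m\|\mA\|_\infty)/\epsilon^2\big)$ iterations.
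\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:main} and~\ref{lem:cover}, $\vx^{(K)}$ is feasible for \eqref{eq:P} and $e^\epsilon\vyb$ is feasible for \eqref{eq:C}. With Lemma~\ref{lem:gap}, this gives
\[
e^{-\epsilon}\opt\ \le\ \|\vyb\|_1\ \le\ e^\epsilon\|\vx^{(K)}\|_1\ \le\ e^\epsilon\opt.
\]
For the last statement, take $R=n\|\mA\|_\infty$ and $C=m\|\mA\|_\infty$, and use $e^{-t}\ge1-t$ and $e^\epsilon\le1+2\epsilon$.
\end{proof}

\appendix
\section{The Original Iteration}\label{app}

Inequalities \eqref{eq:jensen} and \eqref{eq:holder} hold for arbitrary positive vectors, and they also suffice to analyze Algorithm~1 of \cite{DO17}. The extra work is due to its damped and truncated step. As in \cite{AO15,DO17}, we charge the truncation error to the progress in the smoothed objective.

Let $W=\|\mA\|_\infty$, $L=\log(mnW/\epsilon)$, $p=4L/\epsilon$, and $\delta=1/(4p^2)$. Define $\vy^{(k)}$, $\vg^{(k)}$, and $\vyb$ from $\vx^{(k)}$ as before. The iteration of \cite{DO17} is\footnote{In the notation of \cite{DO17}, $\vw^{(k)}=\ones+\mathbf{z}^{(k-1)}/\eta$ and $\delta=\gamma/\eta$, with the regularizer scaled as in Proposition 2.3 there.}
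\[
\vx^{(1)}=\frac{1-\epsilon}{nW}\ones,\qquad\vx^{(k)}=(\vw^{(k)})^{-p},\qquad\vw^{(k+1)}=\vw^{(k)}+\delta\min\{\vg^{(k)}-\ones,\ones\}.
\]
It stops at the first $K$ with $K\delta>1-\epsilon$, and the covering theorem of \cite{DO17} refers to the next index. Since $2\delta\le\epsilon/2$, the following statement covers both indices.

\begin{theorem}
If $1-\epsilon\le K\delta\le1-\epsilon/2$, then $\vx^{(K)}$ and $\vyb$ satisfy \eqref{eq:DO}.
\end{theorem}
\begin{proof}
We have $p\ge5.5/\epsilon\ge22$, $K\ge3p^2$, and $\opt\ge1/W$. With $C=mW$, both $C^{1/p}$ and $w_j^{(1)}$ are at most $e^{\epsilon/4}\le1+0.3\epsilon$. Hence $\vw^{(k)}\le2\cdot\ones$ for $k\le K+1$. Put
\[
F_k=\|\vx^{(k)}\|_1-\tfrac1{p+1}\innp{\vg^{(k)},\vx^{(k)}},\qquad D_k=\innp{\vg^{(k)}-\ones,\vx^{(k)}}.
\]

\emph{Feasibility.} Suppose that $F_k\ge0$, and let $\lambda$ be the largest load of $\vx^{(k)}$. By \eqref{eq:identity}, $\lambda^{p+1}\le(p+1)\|\vx^{(k)}\|_1\le(p+1)n\lambda$. Since $(p+1)n\le5Le^L\le e^{3L}$, we get $\lambda\le e^{3\epsilon/4}\le1+\epsilon$. Therefore
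\begin{equation}\label{eq:feas}
\mA\vx^{(k)}\le(1+\epsilon)\ones,\qquad\vw^{(k)}\ge(1-\epsilon/22)\ones,\qquad F_k\le\|\vx^{(k)}\|_1\le(1+\epsilon)\opt.
\end{equation}
The hypothesis holds for $k=1$, because $\innp{\vg^{(1)},\vx^{(1)}}\le m(1-\epsilon)^{p+1}\le(1-\epsilon)/W=\|\vx^{(1)}\|_1$.

\emph{Progress.} Assume \eqref{eq:feas} at step $k$. Use primes for step $k+1$ and suppress the index $j$. Let $s=g-1$, $t=\min\{s,1\}$, and $r=x'/x=(1+\delta t/w)^{-p}$. By \eqref{eq:jensen} and $r^{p+1}-1\le(p+1)r^p(r-1)$,
\[
F_{k+1}-F_k\ \ge\ \sum_j(x-x')(gr^p-1).
\]
We apply Bernoulli's inequality with $w\ge5/6$. If $s\ge0$, then $x'\le x$, $r^p\ge1-0.3t$, and $gt\le2s$, so $gr^p-1\ge0.4s$. If $s<0$, then $x'\ge x$ and $r^{-p}\ge1+s/2$, so $gr^p\le\frac{1+s}{1+s/2}\le1+s/2$. In both cases $s(x-x')\ge0$, and
\begin{equation}\label{eq:progress}
F_{k+1}-F_k\ \ge\ 0.4\sum_js(x-x')\ \ge\ 0.
\end{equation}
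By induction, \eqref{eq:feas} holds for all $k\le K+1$.

\emph{Telescoping.} Summing the updates of $\vw$ gives
\[
\mA^T\vyb-\ones\ \ge\ \frac{\vw^{(K+1)}-\vw^{(1)}}{K\delta}\ \ge\ -\frac43\Big(\frac\epsilon{22}+0.3\epsilon\Big)\ones\ \ge\ -\frac\epsilon2\ones.
\]
Next, we claim that $sx\le tx'+(8p+1)s(x-x')$. This is clear if $s=t$. Otherwise $t=1$ and $x/x'\ge1+p\delta/w\ge1+\frac1{8p}$, so $x\le(8p+1)(x-x')$, which proves the claim. Moreover, $\delta tx'=(w'-w)(w')^{-p}\le\int_w^{w'}u^{-p}\,du$, and these integrals telescope. Summing over $j$ and $k$, and using \eqref{eq:progress},
\[
\frac1K\sum_{k=1}^KD_k\ \le\ \frac{\innp{\vw^{(1)},\vx^{(1)}}}{K\delta(p-1)}+\frac{8p+1}{0.4K}F_{K+1}\ \le\ \frac{10}{p}\opt.
\]
The last step uses $\innp{\vw^{(1)},\vx^{(1)}}\le1/W\le\opt$ and $F_{K+1}\le\frac54\opt$.

\emph{The gap.} By \eqref{eq:holder} and the weighted AM--GM inequality,
\[
\|\vy^{(k)}\|_1\le e^{\epsilon/4}\Big(\tfrac1p\|\vx^{(k)}\|_1+\big(1-\tfrac1p\big)\innp{\vg^{(k)},\vx^{(k)}}\Big)=e^{\epsilon/4}\Big(\big(1+\tfrac1p\big)F_k+D_k\Big).
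\]
Average over $k\le K$, and use $F_k\le F_K\le\|\vx^{(K)}\|_1\le\frac54\opt$ and $11.25/p\le2.1\epsilon$. Since $\vyb/(1-\epsilon/2)$ is feasible for \eqref{eq:C}, we obtain
\[
(1-\epsilon/2)\opt\ \le\ \|\vyb\|_1\ \le\ e^{\epsilon/4}\big(\|\vx^{(K)}\|_1+2.1\epsilon\,\opt\big).
\]
Thus $\|\vx^{(K)}\|_1\ge(1-3\epsilon)\opt$. By \eqref{eq:feas}, also $\|\vyb\|_1\le(1+0.3\epsilon)(1+3.1\epsilon)\opt\le(1+4\epsilon)\opt$.
\end{proof}

\end{document}
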